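\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The worst-case complexity of the Rank-one Residue Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ho, Van Dooren and Blondel showed that the limit points of the Rank-one Residue Iteration (RRI, also called HALS) for nonnegative matrix factorization are stationary. We determine how many sweeps the unmodified algorithm needs in the worst case to bring a scale-invariant stationarity measure below $\epsilon$ times the initial error. For every cyclic order of the updates, the answer is $\Theta(r^2\epsilon^{-2})$ for rank $r\ge2$ and $\Theta(\epsilon^{-4/3})$ for rank one, with absolute constants. The upper bounds need no assumption on the matrix, its size, the starting point or the iterates. We also show that shuffling the columns saves at least a factor of order $r$, and we give an upper bound for nonnegative tensors.
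\end{abstract}

\section{Introduction}

A collection of nonnegative data vectors can often be described as additive mixtures of a few nonnegative parts. With the data stored in the columns of $A\in\R_+^{m\times n}$, the search for $r$ such parts is the Nonnegative Matrix Factorization (NMF) problem
\[
\min_{U\in\R_+^{m\times r},\ V\in\R_+^{n\times r}}F(U,V),\qquad F(U,V)=\tfrac12\|A-UV^T\|^2 .
\]
A standard method minimizes $F$ exactly over one column of $U$ or $V$ at a time. It is called Rank-one Residue Iteration (RRI) in \cite{HVB} and Hierarchical Alternating Least Squares (HALS) in \cite{CZA}. The main theorem of Ho, Van Dooren and Blondel \cite{HVB} asserts that all its limit points are stationary.

The subproblem for a column loses its strong convexity when the matching column of the other factor tends to zero, and much of the later work deals with this. Gillis and Glineur \cite{GG} impose a positive lower bound on the entries. Xu and Yin \cite{XY} assume uniform strong convexity of the subproblems, or add proximal terms, and obtain convergence of the whole sequence, with asymptotic rates that depend on the instance. Hou, Chu and Liao \cite{HCL} prove subsequential convergence of Fast-HALS without assuming that the columns stay away from zero, and also study convergence of the whole sequence. Complexity bounds of order $\epsilon^{-2}$, up to logarithms, are known for block methods with a shrinking trust region \cite{LL} or a proximal term \cite{KL}; their constants depend on Lipschitz bounds for the gradient.

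Lower bounds are known for other classes of functions. Steepest descent can need nearly $\epsilon^{-2}$ steps on a general smooth function \cite{CGT}, and lower bounds in fixed dimension have recently been given in \cite{Fix1,Fix2}. Cyclic coordinate descent can lose a factor quadratic in the number of coordinates on convex quadratics \cite{SY}. These results do not tell us whether RRI can be so slow, because $F$ is a very special quartic.

In this paper we determine the worst-case number of sweeps of RRI itself. We measure stationarity by the decrease of the error that the individual columns could still produce, and ask that this measure fall below $\epsilon$ times the initial error. For every cyclic order, the number of sweeps is
\[
\Theta(\epsilon^{-4/3})\quad\text{if }r=1,\qquad\qquad \Theta(r^2\epsilon^{-2})\quad\text{if }r\ge2 .
\]
The bound $O(r^2\epsilon^{-2})$ comes from a summability estimate which implies the theorem of \cite{HVB} and is not affected by vanishing columns. Most of the work goes into the matching lower bound, which is sharp in $r$ and $\epsilon$ simultaneously.

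We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $x\cdot y$ and $\ip XY$ for the inner products, $[\cdot]_+$ for the entrywise positive part and $\one$ for a vector of ones. The columns of $U$ and $V$ are $u_t$ and $v_t$, and we put $R=A-UV^T$ and $R_t=R+u_tv_t^T$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. The constants in $O(\cdot)$ are absolute too.

Section \ref{sec:gap} introduces the stationarity measure. Section \ref{sec:rri} contains the main theorem, the upper bounds, the rank one case and two extensions. The slow instances for $r\ge2$ are built in Section \ref{sec:slow}, and Section \ref{sec:conc} lists what remains open.

\section{Block gaps and stopping criterion}\label{sec:gap}

We refer to the $2r$ columns of $U$ and $V$ as \emph{blocks}. RRI updates one block at a time by
\begin{equation}\label{eq:rri}
v_t\leftarrow\frac{[R_t^Tu_t]_+}{\|u_t\|^2},\qquad u_t\leftarrow\frac{[R_tv_t]_+}{\|v_t\|^2},
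\end{equation}
where a quotient with zero denominator is read as $0$. Each update minimizes $F$ over its block.

\begin{Definition}[Gap]
For a block $b$, let $\gamma_b^2$ be the decrease of $\|R\|^2$ that an update of $b$ would produce, with $\gamma_b\ge0$. The gap of $(U,V)$ is $\Gamma=(\sum_b\gamma_b^2)^{1/2}$.
\end{Definition}

It is observed in \cite{HVB} that stopping tests based on the gradient depend on the arbitrary scaling $(u_t,v_t)\to(su_t,v_t/s)$, $s>0$. The gap does not, and neither do the later products $u_tv_t^T$ of RRI. The next lemma compares the gap with the two usual measures. The minimum is entrywise, and $\nabla^P$ is the projected gradient, in which positive partial derivatives at zero entries are replaced by $0$.

\begin{Lemma}\label{lem:kkt}
If $\lambda>0$ is at least the squared norm of every column of $U$ and $V$, then
\begin{equation}\label{eq:kkt}
\|\min(\lambda U,\nabla_UF)\|^2+\|\min(\lambda V,\nabla_VF)\|^2\le\lambda\Gamma^2 .
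\end{equation}
If no column is zero, then $\Gamma^2\le\sum_t\big(\|\nabla^P_{u_t}F\|^2/\|v_t\|^2+\|\nabla^P_{v_t}F\|^2/\|u_t\|^2\big)$.
\end{Lemma}

\begin{proof}
The subproblem for $v_t$ separates over the entries. Let $v$ be an entry, $g$ the corresponding partial derivative of $F$, and $L=\|u_t\|^2\le\lambda$. If $L=0$, then $g=0$ and the entry contributes nothing. Otherwise it contributes $\max_{d\ge-v}(-2gd-Ld^2)$ to $\Gamma^2$. For $g\le Lv$ this equals $g^2/L$, and $\min(\lambda v,g)=g$. For $g>Lv$ it equals $2gv-Lv^2$, which lies between $gv$ and $g^2/L$ and vanishes if $v=0$; moreover $\min(\lambda v,g)^2\le\lambda gv$. The same holds for the entries of $u_t$, and we sum over all entries.
\end{proof}

The left side of (\ref{eq:kkt}) vanishes exactly when the Karush--Kuhn--Tucker conditions hold, so a point with $\Gamma=0$ is stationary.

We now describe the gap geometrically. Let $\CC$ be a closed convex set of matrices containing $0$, let $P_\CC$ be the projection onto it, and put
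\[
\gamma_\CC(R)^2=\|R\|^2-\dist(R,\CC)^2=\max_{D\in\CC}\big(2\ip RD-\|D\|^2\big).
\]
To the block $b=v_t$ we attach $\CC_b=\{u_t(v-v_t)^T:v\ge0\}$, and likewise for $u_t$. Then $\gamma_b=\gamma_{\CC_b}(R)$, and the update of $b$ replaces $R$ by $R-P_{\CC_b}R$. The set $\CC_b$ depends only on the pair $(u_t,v_t)$.

\begin{Lemma}\label{lem:lip}
We have $\|P_\CC R\|\le\gamma_\CC(R)$. The function $\gamma_\CC$ and the map $I-P_\CC$ are $1$-Lipschitz.
\end{Lemma}

\begin{proof}
Let $P=P_\CC R$. For $D\in\CC$ we have $\|R-D\|^2\ge\|R-P\|^2+\|D-P\|^2$, that is,
\[
2\ip RD-\|D\|^2\le\gamma_\CC(R)^2-\|D-P\|^2 .
\]
Taking $D=0$ gives the first claim. For any matrix $E$, add the inequality
\[
2\ip ED\le\|E\|^2+\|D-P\|^2+2\|E\|\,\|P\|
\]
and maximize over $D$. This gives $\gamma_\CC(R+E)\le\gamma_\CC(R)+\|E\|$. The last claim is the standard consequence of the firm nonexpansiveness of $P_\CC$.
\end{proof}

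\section{Rank-one Residue Iteration}\label{sec:rri}

A \emph{sweep} updates every block once. The order is \emph{cyclic} if it is the same in all sweeps. More generally, it is \emph{consistent} if, for each $t$, the same member of the pair $(u_t,v_t)$ comes first in all sweeps. We write $U^k$, $V^k$, $R^k$ and $\Gamma_k$ for the values after $k$ sweeps, and
\[
T_\epsilon=\min\{k\ge1:\ \Gamma_k\le\epsilon\|R^0\|\}.
\]

\subsection{Convergence and complexity}

\begin{Theorem}\label{th:sum}
For every $A$, every nonnegative starting point and every consistent order,
\[
\sum_{k\ge1}\Gamma_k^2\le4r^2\|R^0\|^2 .
\]
\end{Theorem}

\begin{proof}
Let $g_{k,j}$ be the gap of the $j$th block of sweep $k$ just before its update, and let $\Delta_k=\|R^{k-1}\|^2-\|R^k\|^2$. Then $\sum_jg_{k,j}^2=\Delta_k$, so $\sum_jg_{k,j}\le\sqrt{2r\Delta_k}$. By Lemma \ref{lem:lip}, this update moves $R$ by at most $g_{k,j}$.

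Fix $k\ge1$ and $t$. Let $b$ be the member of $(u_t,v_t)$ that comes second. Its gap is zero just after its update in sweep $k$, and $\CC_b$ does not change during the rest of that sweep. By Lemma \ref{lem:lip}, its gap at the end of sweep $k$ is at most $\sum_jg_{k,j}$.

For the member $b'$ that comes first we look ahead. Suppose that it is the $i$th block of sweep $k+1$. The set $\CC_{b'}$ does not change between the end of sweep $k$ and that update. So the gap of $b'$ at the end of sweep $k$ is at most $g_{k+1,i}+\sum_{j<i}g_{k+1,j}$.

Hence $\Gamma_k^2\le2r^2(\Delta_k+\Delta_{k+1})$, and $\sum_k\Delta_k\le\|R^0\|^2$.
\end{proof}

\begin{Corollary}\label{cor:lim}
For every consistent order, $T_\epsilon\le1+4r^2\epsilon^{-2}$. All limit points of $(U^k,V^k)$ are stationary, whether or not the pairs are rescaled along the way.
\end{Corollary}

\begin{proof}
At most $4r^2\epsilon^{-2}$ indices $k\ge1$ have $\Gamma_k>\epsilon\|R^0\|$. Each $\gamma_b^2$ is a supremum of continuous functions of $(U,V)$, so $\Gamma$ is lower semicontinuous. Since $\Gamma_k\to0$, the gap vanishes at every limit point.
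\end{proof}

\noindent\textbf{Remark 1}: If $\|u_t\|=\|v_t\|$ for all $t$, then $\|u_t\|^2\le\|UV^T\|$ by nonnegativity, and we can take $\lambda=\|A\|+\|R^0\|$ in (\ref{eq:kkt}). With this scaling, the left side of (\ref{eq:kkt}) is at most $4r^2\lambda\|R^0\|^2/K$ after one of the first $K$ sweeps.

\medskip
\noindent\textbf{Remark 2}: In \cite{HVB}, a vanished pair may be replaced by $(e_i,[R_t^Te_i]_+)$, with $e_i$ a coordinate vector, provided this is done finitely many times. That restriction can be dropped. Let $v_t$ come before $u_t$, and make the substitution whenever the update of $v_t$ returns $0$. It moves $R$ by a matrix whose squared norm is the decrease of $\|R\|^2$. A sweep now has at most $3r$ moves, and the proof above gives $\sum_k\Gamma_k^2\le6r^2\|R^0\|^2$.

\medskip
For a given cyclic order, let $\TT(r,\epsilon)$ be the supremum of $T_\epsilon$ over all sizes $m,n$, all $A\ge0$ and all nonnegative starting points. Our main result is the following.

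\begin{Theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, for every cyclic order and every $0<\epsilon\le1$,
\[
c\,\epsilon^{-4/3}\le\TT(1,\epsilon)\le C\epsilon^{-4/3},
\qquad
c\,r^2\epsilon^{-2}\le\TT(r,\epsilon)\le5r^2\epsilon^{-2}\quad(r\ge2).
\]
\end{Theorem}

The last inequality follows from Corollary \ref{cor:lim}. We treat $r=1$ next, and the lower bound for $r\ge2$ in Section \ref{sec:slow}.

\subsection{Rank one case}

By transposition we may assume that $v$ is updated first. If $A^Tu^0=0$, both vectors vanish and $\Gamma_1=0$. Otherwise RRI is the power method. Put
\[
y_k=v^k/\|v^k\|,\qquad m_k=\|Ay_k\|^2,\qquad \mu_k=\|A^TAy_k\|\qquad(k\ge1).
\]
Then $y_{k+1}=A^TAy_k/\mu_k$ and $\|R^k\|^2=\|A\|^2-m_k$. The next update of $v$ lowers the squared error to $\|A\|^2-\mu_k^2/m_k$. Thus
\begin{equation}\label{eq:r1}
\Gamma_k^2=\mu_k^2/m_k-m_k,\qquad m_k\le\mu_k\le\mu_k^2/m_k\le m_{k+1}.
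\end{equation}
Since $\|y_{k+1}-y_k\|^2=2(1-m_k/\mu_k)\ge1-m_k^2/\mu_k^2$, we also have
\begin{equation}\label{eq:r1b}
\Gamma_k^2\le m_{k+1}\|y_{k+1}-y_k\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main} for $r=1$]
\emph{Upper bound.} We may assume $\|R^0\|=1$. By the Eckart--Young theorem, the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $A^TA$ satisfy $\sum_{i\ge2}\lambda_i\le1$. In an orthonormal eigenbasis with suitable signs, the coordinates $y_k(i)$ lie in $[0,1]$ and $y_{k+1}(i)=\lambda_iy_k(i)/\mu_k$. As $\mu_k$ is nondecreasing, each coordinate is a unimodal function of $k$, with total variation at most $2$. Call $k$ \emph{bad} if $\Gamma_k>\epsilon$, and put $\Lambda_j=2^j\epsilon^{2/3}$ for $j\ge0$. We count four kinds of indices.

(a) By (\ref{eq:r1}), at most $\Lambda_0/\epsilon^2=\epsilon^{-4/3}$ bad indices have $m_{k+1}\le\Lambda_0$.

(b) Let $\Lambda=\Lambda_j\le2$, and consider the interval of indices with $\Lambda\le m_k\le m_{k+1}\le2\Lambda$. At most $1+2/\Lambda$ eigenvalues are at least $\Lambda/2$. All other coordinates are at least halved at each step, so together they travel a distance at most $2$. The sum of $\|y_{k+1}-y_k\|$ over the interval is therefore at most $4+4/\Lambda\le12/\Lambda$. By (\ref{eq:r1b}), the interval contains at most $17/(\epsilon\sqrt\Lambda)$ bad indices. The sum over $j$ is $O(\epsilon^{-4/3})$.

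(c) We always have $\Gamma_k^2\le\lambda_1-m_k\le\|R^k\|^2\le1$. Once $m_k\ge2$, the quantity $\lambda_1-m_k=\sum_{i\ge2}(\lambda_1-\lambda_i)y_k(i)^2$ is divided by at least $4$ at each step. This leaves at most $1+\log_2(1/\epsilon)$ bad indices with $m_k\ge2$.

(d) Every other index satisfies $m_k<\Lambda_j<m_{k+1}$ for some $\Lambda_j\le4$. There are $O(1+\log(1/\epsilon))$ of them.

\emph{Lower bound.} For $n\ge1$ take $A=\mathrm{diag}(e^{i/(2n)})_{0\le i\le n}$, $u^0=(e^{-i^2/2})_{0\le i\le n}$ and $v^0=A^Tu^0/\|u^0\|^2$. Then $\|R^0\|^2\le\|A\|^2\le2en$. The probability weights $y_k(i)^2$ are proportional to $e^{-(i-t_k)^2}$, where $t_k=(2k-1)/(2n)$. For $1\le k\le n^2$ we have $0<t_k<n$. Since $\sum_ie^{-(i-t_k)^2}\le1+\sqrt\pi<3$, two adjacent indices each carry weight at least $1/(3e)$. Now $\mu_k^2-m_k^2$ is the variance of $e^{i/n}$ under these weights, so it is at least $(3en)^{-2}$. With $m_k\le e$ we obtain
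\[
\Gamma_k^2\ge\frac{\|R^0\|^2}{18e^4n^3}\qquad(1\le k\le n^2).
\]
Hence $T_\epsilon>n^2$ whenever $18e^4n^3\epsilon^2<1$. We take the largest such $n$. If there is none, the bound $T_\epsilon\ge1$ suffices.
\end{proof}

\subsection{Random orders}

In the \emph{shuffled} order, a sweep updates all columns of $V$ in a uniformly random order, and then all columns of $U$ in a uniformly random order, all these orders being independent. The cost of a sweep is unchanged. We compare runs that differ in the position of one block. This stability idea is borrowed from the analysis of sampling without replacement \cite{SKM,Liu}; for randomly permuted coordinate descent see also \cite{RPCD}.

\begin{Theorem}\label{th:shuffle}
In the shuffled order, $\E\sum_{k\ge1}\Gamma_k^2\le(3r+6)\|R^0\|^2$. In particular $\E\,T_\epsilon\le1+(3r+6)\epsilon^{-2}$.
\end{Theorem}

\begin{proof}
The first block of sweep $k+1$ is a uniformly chosen column of $V$. So the expectation of $\sum_t\gamma_{v_t}^2$ at the end of sweep $k$ is at most $r$ times the expected decrease of $\|R\|^2$ during the first half of sweep $k+1$.

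Now condition on the state at the middle of sweep $k$, and let $\CC_t$ be the set attached to $u_t$ at that time. The second half of the sweep applies the maps $I-P_{\CC_t}$ to the residual in random order. Let $D_t$ be the matrix subtracted by block $t$, let $D=\sum_tD_t$, let $R=R^k$, and put $\Delta=\|R+D\|^2-\|R\|^2$. By Lemma \ref{lem:lip}, $\sum_t\|D_t\|^2\le\Delta$, and therefore
\[
-2\ip RD=\|D\|^2-\Delta\le(r-1)\Delta .
\]
At the end of the sweep, the set attached to $u_t$ is $\CC_t-D_t$, so
\[
\gamma_{u_t}^2=\gamma_{\CC_t}(R+D_t)^2-2\ip R{D_t}-\|D_t\|^2 .
\]
Let $R^{(t)}$ be the residual obtained from the same order with block $t$ skipped. The maps are $1$-Lipschitz, so $\|R-R^{(t)}\|\le\|D_t\|$, and $\gamma_{\CC_t}(R+D_t)\le\gamma_{\CC_t}(R^{(t)})+2\|D_t\|$. It follows that
\[
\sum_t\gamma_{u_t}^2\le2\sum_t\gamma_{\CC_t}(R^{(t)})^2+(r+6)\Delta .
\]
The order induced on the blocks other than $t$ is uniform. Hence $\E\,\gamma_{\CC_t}(R^{(t)})^2$ is the expected decrease made by the last update, given that block $t$ is last. Its average over $t$ is at most $\E\Delta$. Thus $\E\sum_t\gamma_{u_t}^2\le(3r+6)\E\Delta$. When we sum over $k$, each half sweep is used at most once.
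\end{proof}

By Theorem \ref{th:main}, shuffling improves on the worst case of every cyclic order by at least a factor of order $r$.

\subsection{Nonnegative Tensor Factorization}

Let $A$ be a tensor of order $d\ge2$, approximated by a sum of $r$ terms $X_t=u_{1t}\otimes\dots\otimes u_{dt}$ with nonnegative factors. The blocks are the $dr$ factors, and the updates and gaps are defined as before. Give the blocks of $X_t$ the weight $\omega_b=\|X_t\|/(\|X_t\|+2\|R\|)$, with $\omega_b=0$ if $X_t=0$.

\begin{Theorem}
For arbitrary orders of the sweeps, the values of $\sum_b\omega_b^2\gamma_b^2$ after sweeps $1,2,\dots$ add up to at most $d^2r^2\|R^0\|^2$.
\end{Theorem}

\begin{proof}
Let $b=u$ be a factor of a term that is nonzero after sweep $k$. Unfold the tensors along the mode of $u$. Write $X=uz^T$ and $R$ for this term and the residual after the sweep, and $X'=uz'^T$ and $R'$ for their values just after the update of $u$. Since $u\ne0$, we have $z'\neq0$. Let $\hat z,\hat z'$ be the normalized vectors. Optimality of $u$ gives $(\tilde u-u)\cdot R'\hat z'\le0$ for all $\tilde u\ge0$. Hence $\ip RD\le\|D\|\,\|R\hat z-R'\hat z'\|$ for all $D\in\CC_b$, and
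\[
\gamma_b\le\|R\hat z-R'\hat z'\|\le\|R-R'\|+2\|R\|\frac{\|X-X'\|}{\|X\|}.
\]
As in the proof of Theorem \ref{th:sum}, both $\|R-R'\|$ and $\|X-X'\|$ are at most $\sqrt{dr\Delta_k}$. So $\omega_b^2\gamma_b^2\le dr\Delta_k$, and we sum over $b$ and $k$.
\end{proof}

\section{Slow instances}\label{sec:slow}

With two or more terms, the residue $R_1$ can have negative entries, and the positive part in (\ref{eq:rri}) becomes a nonlinearity that we can design. We use it to lead the direction of $u_1$ along a long curve. The other terms slow this motion down by a factor of order $r$, and a fixed fraction of them keep a large gap.

We first choose the iterates and then fit a problem to them, as Cartis, Gould and Toint \cite{CGT} do for steepest descent. The curve and the function on it follow Whitney's example of a function that is not constant on a connected critical set \cite{Whi}; compare also the snowflake curves of \cite{Ass}. The slowing by nearly parallel projections is related to the example of Sun and Ye \cite{SY}.

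\subsection{A reduced iteration}

Let $r\ge2$, let $M\in\R^{m\times n}$ have entries of any sign, let $x\in\R^m_+$ be nonzero, and let $q_2,\dots,q_r\in\R^n_+$ be unit vectors. The \emph{reduced iteration} has a state $(R,u,v)$, which starts at $(M,x,0)$. The blocks act as follows.
\begin{itemize}
\item The blocks $v_1$ and $u_1$ update $v$ and $u$ by (\ref{eq:rri}), with the residue $R+uv^T$ held fixed. Their gaps are the usual ones.
\item For $t\ge2$, the block $u_t$ replaces $R$ by $R(I-q_tq_t^T)$. Its gap is $\|Rq_t\|$.
\item For $t\ge2$, the block $v_t$ does nothing. Its gap is $0$.
\end{itemize}

\begin{Lemma}\label{lem:model}
There are positive matrices $A_N\in\R^{(m+1)\times n}$ and positive starting points of rank parameter $r$, with $\|R^0\|=\|M\|$, that have the following property. Take finitely many sweeps in which $v_1$ precedes $u_1$, and suppose that the updates of $u$ and $v$ in the reduced iteration are nonzero. Then, as $N\to\infty$, the gaps of RRI after each of these sweeps tend to those of the reduced iteration.
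\end{Lemma}

\begin{proof}
Add a row with index $0$, and start from
\[
u_1=(0,x)+N^{-1}\one,\quad v_1=N^{-1}\one,\qquad u_t=(N^2,N\one),\quad v_t=q_t+N^{-1/2}\one\quad(t\ge2).
\]
Put $A_N=UV^T+\binom{0}{M}$. The entries of $u_2v_2^T$ are at least $\sqrt N$, so $A_N>0$ for large $N$.

We always have $\|R\|\le\|M\|$. For $t\ge2$ the updates read
\[
u_t\leftarrow[u_t+Rv_t/\|v_t\|^2]_+,\qquad v_t\leftarrow[v_t+R^Tu_t/\|u_t\|^2]_+ .
\]
By induction over the finitely many steps, for large $N$ each of them moves $u_t$ by at most $2\|M\|$, or $v_t$ by at most $2\|M\|N^{-2}$. So the positive parts are inactive, $v_t\to q_t$, and $u_t/\|u_t\|$ tends to the coordinate vector $e_0$. In the limit, these two updates act on the residual by $R\mapsto R(I-q_tq_t^T)$ and $R\mapsto(I-e_0e_0^T)R$, with gaps $\|Rq_t\|$ and $\|R^Te_0\|$.

The update and the gap of $v_1$ are continuous where $u_1\ne0$, and symmetrically for $u_1$. By induction, $(R,u_1,v_1)$ tends after every step to the state of the reduced iteration, with a zero row $0$ added to $R$ and to $u$. The gaps converge with it.
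\end{proof}

\subsection{A long curve}

\begin{Lemma}\label{lem:curve}
For every $L\ge1$ there is a smooth curve $z:\R\to[1,3]^{15}$ with the following properties. Its derivatives of each order are bounded independently of $L$. Its first two coordinates are $2+\cos(2\pi\theta/156)$ and $2+\sin(2\pi\theta/156)$. Finally,
\begin{equation}\label{eq:sep}
\|z(\theta)-z(\theta')\|^{11}\ge c\,\frac{|\theta-\theta'|}{L}\qquad\text{for }\theta,\theta'\in[0,L],\ |\theta-\theta'|\ge1 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $J$ be the least integer with $2^{12J}>L+3$. For $0\le\ell<2^{12J}$ let $b_1(\ell),\dots,b_{12J}(\ell)$ be the reflected binary Gray code of $\ell$, most significant bit first. The codes of $\ell$ and $\ell+1$ differ in one bit, and the first $j$ bits of the code determine the first $j$ binary digits of $\ell$. With $\lambda=2^{-12/11}<1/2$, define $\xi(\ell)\in[0,2]^{12}$ by
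\[
\xi_i(\ell)=\sum_{h=0}^{J-1}\lambda^hb_{12h+i}(\ell),\qquad 1\le i\le12 .
\]
If the codes of $\ell$ and $\ell'$ first differ at position $12h+i$, then $|\ell-\ell'|<2^{12(J-h)}$ and $|\xi_i(\ell)-\xi_i(\ell')|\ge\lambda^h(1-2\lambda)/(1-\lambda)$. Since $\lambda^{11h}=2^{-12h}$ and $2^{12J}\le CL$, we get
\begin{equation}\label{eq:gray}
\|\xi(\ell)-\xi(\ell')\|^{11}\ge c\,|\ell-\ell'|/L .
\end{equation}
List the coordinates in one sequence by $y_{12(\ell-2)+i}=\xi_i(\ell)$, and put $y_j=0$ for all other integers $j$. The vectors $\xi(\ell)$ and $\xi(\ell+1)$ differ in only one coordinate. So $12$ consecutive terms taken from these two vectors are the coordinates of one of them, in rotated order.

We write this sequence cyclically into $13$ registers $\zeta_\iota$, $\iota\in\mathbb Z/13\mathbb Z$. For $j\equiv\iota$, let $\zeta_\iota$ pass from $y_{j-13}$ to $y_j$ on $[j,j+\frac12]$ by a fixed smooth monotone step, and let it equal $y_j$ on $[j+\frac12,j+13]$. The last $13$ coordinates of $z$ are the functions $1+\zeta_\iota$. Throughout the interval $I_j=[j-\frac12,j+1]$, twelve of the registers hold $y_{j-12},\dots,y_{j-1}$.

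If $\theta'-\theta$ is at distance at least $\frac12$ from $156\mathbb Z$, the first two coordinates give (\ref{eq:sep}). Otherwise $\theta\in I_j$ and $\theta'\in I_{j+156q}$ for some integers $j$ and $q\ne0$. As $156=12\cdot13$, the same twelve registers hold, in the same arrangement, the coordinates of some $\xi(\ell)$ at time $\theta$ and of some $\xi(\ell')$ at time $\theta'$. Here $|\ell-\ell'|\ge13|q|-1\ge c|\theta-\theta'|$, and (\ref{eq:gray}) applies.
\end{proof}

We use Whitney's extension theorem in the following form \cite[Ch.~VI, Theorem 4]{Ste}. Let a polynomial $P_y$ of degree at most $10$ be given for each point $y$ of a compact set in $\R^{15}$. Suppose that
\[
|\partial^\alpha P_y(y)|\le\eta,\qquad|\partial^\alpha(P_y-P_{y'})(y')|\le\eta\|y-y'\|^{11-|\alpha|}\qquad(|\alpha|\le10).
\]
Then the $P_y$ are the Taylor polynomials of a function $g$ on $\R^{15}$ with $\|g\|_{C^{10,1}}\le C\eta$, where $C$ does not depend on the set. This norm bounds the derivatives of order at most $10$ and their Lipschitz constants.

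\begin{Lemma}\label{lem:ext}
Let $z$ be the curve of Lemma \ref{lem:curve}. Let $G:[-1,L+1]\to\R^{15}$ be of class $C^{11}$ with $\|G^{(j)}\|\le\eta/L$ for $0\le j\le11$, and let $f(\theta)=\int_0^\theta G\cdot z'$. Then there is a function $g$ on $\R^{15}$ with $\|g\|_{C^{10,1}}\le C\eta$ such that $g(z(\theta))=f(\theta)$ and $\nabla g(z(\theta))=G(\theta)$ for $\theta\in[0,L]$.
\end{Lemma}

\begin{proof}
Near $z(\theta)$, let $\vartheta(y)$ be $156/(2\pi)$ times the polar angle of $(y_1-2,y_2-2)$, on the branch with $\vartheta(z(\theta))=\theta$. Put
\[
\tilde g(y)=f(\vartheta(y))+G(\vartheta(y))\cdot\big(y-z(\vartheta(y))\big).
\]
Since $f'=G\cdot z'$, this function has value $f(\theta)$ and gradient $G(\theta)$ at $z(\theta)$. We attach to $z(\theta)$ its Taylor polynomial $P_\theta$ of degree $10$; note that $z$ is injective on $[0,L]$. We have $f=O(\eta)$, and the derivatives of $\tilde g$ of orders $1$ to $11$ are $O(\eta/L)$.

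Let $y=z(\theta)$ and $y'=z(\theta')$. If $|\theta-\theta'|\le1$, the segment $[y,y']$ projects to a short chord of the circle. One branch of $\vartheta$ serves along the whole segment, with values between $\theta$ and $\theta'$. Taylor's formula for $\tilde g$ then gives Whitney's condition with constant $C\eta/L$. If $|\theta-\theta'|\ge1$, then for $|\alpha|\le10$,
\[
|\partial^\alpha(P_\theta-P_{\theta'})(y')|\le C\eta\frac{|\theta-\theta'|}L\le C\eta\|y-y'\|^{11}\le C\eta\|y-y'\|^{11-|\alpha|},
\]
by (\ref{eq:sep}) and the boundedness of the curve.
\end{proof}

\subsection{From functions to matrices}

For $u=(u_0,\bar u)\in\R\times\R^{15}$ with $u_0>0$, put $H_g(u)=1+g(\bar u/u_0)$. The next lemma rests on the Fourier representation of smooth functions by squared ramp functions, as in Klusowski and Barron \cite{KB}.

\begin{Lemma}\label{lem:matrix}
There is an absolute constant $\eta_0>0$ with the following property. Let $\|g\|_{C^{10,1}}\le\eta_0$, and let $Z$ be a finite set of positive multiples of vectors $(1,y)$, $y\in[1,3]^{15}$. Then there is a real matrix $B$ with $16$ rows and $\|B\|\le C$ such that
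\[
2B[B^Tu]_+=\nabla\big(\|u\|^2H_g(u)\big)\qquad\text{for all }u\in Z .
\]
\end{Lemma}

\begin{proof}
Multiply $(1+\|y\|^2)g(y)$ by a fixed smooth compactly supported function equal to $1$ on $[0,4]^{15}$, and call the result $\psi$. Its norm in the Sobolev space $H^{11}(\R^{15})$ is $O(\eta_0)$. Since $2(11-3)>15$, the Cauchy--Schwarz inequality gives $\int(1+\|\omega\|)^3|\hat\psi(\omega)|\,d\omega=O(\eta_0)$.

By Fourier inversion, $\psi(y)$ is a constant times the integral against $|\hat\psi(\omega)|\,d\omega$ of functions $\phi(t)=\cos(\|\omega\|t+\text{phase})$, where $t=\omega\cdot y/\|\omega\|$. On $[0,4]^{15}$ we have $|t|\le16$, and Taylor's formula at $-16$ reads
\[
\phi(t)=\text{(quadratic polynomial in $t$)}+\frac12\int_{-16}^{16}\phi'''(s)[t-s]_+^2\,ds .
\]
The coefficients of the polynomial and the values of $\phi'''$ are $O((1+\|\omega\|)^3)$. With $u=(1,y)$ and $a=(-s,\omega/\|\omega\|)$, we obtain
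\[
\psi(y)=u^TQu+\int[a\cdot u]_+^2\,d\mu(a)\qquad(y\in[0,4]^{15}).
\]
Here $Q$ is symmetric, $\mu$ is a signed measure on the ball $\|a\|\le17$, and both have norm $O(\eta_0)$.

The identity $-[t]_+^2=[-t]_+^2-t^2$ lets us make $\mu$ positive, at the cost of changing $Q$ by $O(\eta_0)$. For small $\eta_0$, the matrix $I+Q$ is positive definite with eigenvalues at most $2$. Then
\[
u^T(I+Q)u=\sum_{i=1}^{16}\big([a_i\cdot u]_+^2+[-a_i\cdot u]_+^2\big),\qquad\|a_i\|^2\le2 .
\]
Adding these atoms to $\mu$, we get a positive measure of mass $O(1)$ with $\|u\|^2H_g(u)=\int[a\cdot u]_+^2\,d\mu(a)$. By homogeneity this holds in a neighborhood of $Z$, where the gradient is $2\int[a\cdot u]_+a\,d\mu(a)$.

By Carath\'eodory's theorem, a finitely supported measure $\sum_jm_j\delta_{a_j}$ on the same ball, with $m_j\ge0$, has the same mass and gives the same gradients at the points of $Z$. Take the vectors $\sqrt{m_j}\,a_j$ as the columns of $B$.
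\end{proof}

\subsection{Prescribing the iterates}

In the next lemma, $x_k$ will be the direction of $u_1$, and $w_k$ will be one column of the residue $R_1$, which lags behind $x_k$.

\begin{Lemma}\label{lem:traj}
There are absolute constants $\delta,\tau_0>0$ with the following property. Let $0<\beta\le\frac12$, $0<\tau\le\tau_0$, $\sigma\in\{0,1\}$ and $K=\lfloor\delta/(\beta\tau^2)\rfloor$. Then there are a matrix $B$ with $16$ rows, positive unit vectors $x_0,\dots,x_{K+1}$ and vectors $w_0,\dots,w_{K+1}$ such that $\|B\|+\|w_0\|\le C$ and, for $0\le k\le K$,
\begin{align}
B[B^Tx_k]_++a_kw_k&=s_kx_{k+1},\label{eq:x}\\
w_{k+1}&=(1-\beta)w_k+\beta a_kx_{k+1}/\kappa_k,\label{eq:w}
\end{align}
where $a_k=w_k\cdot x_k\ge0$, $\kappa_k=x_k\cdot x_{k+1}$ and $s_k\ge\frac12$. If $\sigma=1$, then $\dist(w_k,\R x_k)\ge c\tau$. If $\sigma=0$, then $w_k=0$ and $\dist(x_{k+1},\R x_k)\ge c\beta\tau$.
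\end{Lemma}

\begin{proof}
We take $\tau_0\le\delta\le1$; the constants in the estimates below do not depend on these two numbers. Put $\nu=\beta\tau$ and $L=\delta/\tau\ge1$. Let $z$ be the curve of Lemma \ref{lem:curve} and $x=(1,z)/\|(1,z)\|$. Then $x$ has bounded derivatives of every order, and $\|x'\|\ge c$ because $\|z'\|\ge2\pi/156$.

For a function $\phi$ of $\theta$, write $\phi^+(\theta)=\phi(\theta+\nu)$. We use the norm $\|\phi\|_*=\sum_{j=0}^{11}\sup_\R\|\phi^{(j)}\|/j!$ on scalar and vector functions of class $C^{11}$. It is complete, submultiplicative and invariant under shifts. In this norm,
\[
D:=x^+-x=\nu x'+O(\nu^2),\qquad\kappa:=x\cdot x^+=1-\tfrac12D\cdot D=1+O(\nu^2).
\]
We look for a solution of (\ref{eq:w}) of the form $w=a(x+e)$, with $a$ scalar and $e\cdot x=0$.

\emph{Step 1: the lag $e$.} On the closed set $\{e:\|e\|_*\le1,\ e\cdot x=0\}$, define $\rho(e)$ and $\Psi(e)$ by
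\[
\rho(e)=(1-\beta)(\kappa+e\cdot D)+\frac\beta\kappa,\qquad
\Psi(e)^+=\frac{1-\beta}{\rho(e)}\Big(e+x-(\kappa+e\cdot D)x^+\Big).
\]
The last bracket is the projection of $x+e$ orthogonal to $x^+$, so $\Psi(e)\cdot x=0$. Both $\rho(e)-1$ and $x-(\kappa+e\cdot D)x^+$ are affine in $e$, with constant and linear parts of norm $O(\nu)$. Hence the map $e\mapsto\Psi(e)^+-(1-\beta)e$ has size and Lipschitz constant at most $C\nu=C\beta\tau$. For small $\tau_0$, $\Psi$ therefore maps the set into itself and is a contraction. Its fixed point satisfies $\|e\|_*\le(1-\beta)\|e\|_*+C\nu$, so $e=O(\tau)$. This gives
\[
\rho:=\rho(e)=1+O(\nu\tau),\qquad e^+=(1-\beta)(e-\nu x')+O(\nu\tau).
\]
Pointwise we also have $e^+-e=O(\nu\tau)$, since $e'=O(\tau)$. Subtracting and dividing by $\beta$ yields $e=-(1-\beta)\tau x'+O(\tau^2)$ pointwise. Thus $\|e(\theta)\|\ge c\tau$ for all $\theta$, if $\tau_0$ is small.

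\emph{Step 2: the amplitude $a$.} Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$, and put
\[
a(\theta)=\sigma\exp\sum_{i\ge1}(\chi\log\rho)(\theta-i\nu).
\]
Then $a^+=\rho a$ for $\theta\ge-1$. For $\theta\le L+1$, the sum has at most $(L+3)/\nu$ nonzero terms, each of norm $O(\nu\tau)$, and $L\tau\le1$. So on $[-1,L+1]$ the function $a$ and its first $11$ derivatives are $O(1)$, and $a\ge c$ if $\sigma=1$. The function $w=a(x+e)$ satisfies $w\cdot x=a$ and
\[
w^+=(1-\beta)w+\beta ax^+/\kappa .
\]
Indeed, the component of the right side along $x^+$ is $a\rho=a^+$, and its orthogonal component is $a\rho\,\Psi(e)^+=a^+e^+$.

\emph{Step 3: the matrix $B$.} Let $h=x^+/\kappa-x$. Then $h\cdot x=0$ and $h=\nu x'+O(\nu^2)$. Define $f$ and $\Phi$ on $[-1,L+1]$ by the linear differential equation
\[
f'=\Phi\cdot x',\qquad f(0)=0,\qquad\Phi=2(1+f+a^2)h-2a^2e .
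\]
Since $|f'|\le C\tau(1+|f|)$, Gronwall's inequality gives $|f|\le C\delta$. Differentiating the equation repeatedly shows that $\Phi$ and its first $11$ derivatives are $O(\tau)=O(\delta/L)$.

Let $G$ consist of the last $15$ coordinates of $\Phi/\|(1,z)\|$. As $\Phi\cdot x=0$, we have $G\cdot z'=\Phi\cdot x'=f'$. Lemma \ref{lem:ext} gives a function $g$ with $\|g\|_{C^{10,1}}\le C\delta$. We now fix $\delta$ so small that this is at most $\eta_0$ and that $|f|\le\frac12$.

Let $\theta\in[0,L]$. The gradient of $H_g$ at $(1,z)$ has last coordinates $G$, and it is orthogonal to $(1,z)$ because $H_g$ is homogeneous of degree $0$. So it equals $\Phi/\|(1,z)\|$. By homogeneity, $H_g(x)=1+f$ and $\nabla H_g(x)=\Phi$.

Put $x_k=x(k\nu)$ and $w_k=w(k\nu)$, and note that $K\nu\le L$. Apply Lemma \ref{lem:matrix} with $Z=\{x_0,\dots,x_K\}$. At $\theta=k\nu$ we obtain
\[
B[B^Tx]_++aw=(1+f)x+\tfrac12\Phi+a^2(x+e)=(1+f+a^2)(x+h)=\frac{1+f+a^2}{\kappa}\,x^+ .
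\]
This is (\ref{eq:x}), and Step 2 gives (\ref{eq:w}). Finally, $\dist(w,\R x)=a\|e\|$ and $\dist(x^+,\R x)=\kappa\|h\|\ge c\nu$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{th:main} for $r\ge2$]
Fix a cyclic order. After transposing if necessary, at least $\lceil r/2\rceil$ pairs have $v_t$ before $u_t$. Label them $1,2,\dots$ in the order in which their blocks $u_t$ occur.

Suppose first that $r\ge5$. Let $p$ be the largest even integer not exceeding $\lceil r/2\rceil-1$, so that $p\ge\max(2,r/4)$. Each sweep contains $v_1,u_1,u_2,\dots,u_{p+1}$ in this order. Put
\[
\alpha_j=\frac{\min(j,p-j)}p\quad(0\le j\le p),\qquad\beta=1-\cos^p(1/p)\in\Big(0,\frac1{2p}\Big].
\]
Apply Lemma \ref{lem:traj} with this $\beta$, with $\sigma=1$ and with a value of $\tau$ to be chosen. Run the reduced iteration from $x=x_0$ and $M=(B,w_0,0,0)$, where three columns have been appended to $B$. Take
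\[
q_{j+1}=(0,\dots,0,\sin\alpha_j,\cos\alpha_j,0)\quad(1\le j\le p),\qquad q_t=(0,\dots,0,1)\quad(t>p+1).
\]
The last column of $R$ and the last entry of $v$ stay zero, so the blocks with $t>p+1$ do nothing.

We claim that after $k\le K$ sweeps, $u$ is a positive multiple of $x_k$ and $R+uv^T=(B,w_k,0,0)$. Assume this for some $k<K$, and rescale the pair so that $u=x_k$. The block $v_1$ gives $v=([B^Tx_k]_+,a_k,0,0)$. By (\ref{eq:x}), the residue maps $v$ to the positive vector $s_kx_{k+1}$. So $v\ne0$, and the inner product with $x_k$ gives $\|v\|^2=s_k\kappa_k$. The block $u_1$ therefore gives $u=x_{k+1}/\kappa_k$. The first two appended columns of $R$ are now $(w_k-a_ku,\,0)$.

The block $u_{j+1}$ changes only these two columns. It multiplies them on the right by $n_jn_j^T$, where $n_j=(\cos\alpha_j,-\sin\alpha_j)^T$. We have $n_0=n_p=(1,0)^T$ and $n_{j-1}\cdot n_j=\cos(1/p)$. After the $p$ blocks, the two columns are thus $((1-\beta)(w_k-a_ku),\,0)$. By (\ref{eq:w}), this equals $(w_{k+1}-a_ku,\,0)$, which proves the claim.

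It also shows that after sweep $k$, for $1\le k\le K$, the first appended column of $R$ has norm at least $\dist(w_k,\R x_k)\ge c\tau$, while the second is zero. In the reduced iteration we therefore have
\[
\Gamma_k^2\ge\sum_{j=1}^p\|Rq_{j+1}\|^2\ge c\tau^2\sum_{j=1}^p\sin^2\alpha_j\ge c\,p\,\tau^2 .
\]
Since $0<\|M\|\le C$, the choice $\tau=C_1\epsilon/\sqrt p$, with a large absolute constant $C_1$, gives $\Gamma_k\ge2\epsilon\|M\|$. If $\tau\le\tau_0$, Lemma \ref{lem:model} with $N$ large yields an NMF instance with
\[
T_\epsilon\ge K+1\ge\frac\delta{\beta\tau^2}\ge\frac{2\delta p^2}{C_1^2\epsilon^2}\ge c\,r^2\epsilon^{-2}.
\]
If $\tau>\tau_0$, then $p\le p\epsilon^{-2}<C_1^2/\tau_0^2$. So $r^2\epsilon^{-2}$ is bounded by an absolute constant, and $T_\epsilon\ge1$ suffices.

For $2\le r\le4$ we need only the bound $c\epsilon^{-2}$. Use Lemma \ref{lem:traj} with $\beta=\frac12$ and $\sigma=0$, take $M=(B,0)$, and let every $q_t$ be the last coordinate vector. Only the first pair moves. As above, after sweep $k$ its product has the form $x_k(\hat v^T,0)$ with $B\hat v\in\R x_k$. The next update of $v_1$ replaces $\hat v$ by $[B^Tx_k]_+$. By Lemma \ref{lem:lip} and (\ref{eq:x}),
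\[
\Gamma_k\ge\|[B^Tx_k]_+-\hat v\|\ge\frac{\dist(s_kx_{k+1},\R x_k)}{\|B\|}\ge c\tau\qquad(1\le k\le K).
\]
We take $\tau=C_1\epsilon$ and conclude in the same way.
\end{proof}

\noindent\textbf{Remark 3}: The slow matrices are positive and, up to transposition, have $17$ rows. Padding $M$ and $x$ with zeros gives instances with $r<\min(m,n)$. No column of $U$ or $V$ vanishes during the $K$ sweeps, so by continuity the lower bound holds on an open set of matrices and starting points.

\medskip
\noindent\textbf{Remark 4}: The construction with $\sigma=0$ works for every $r\ge2$ and all orders in which $v_1$ precedes $u_1$. There are finitely many such orders for $K$ sweeps, so one value of $N$ serves for all of them. Hence the exponent of $\epsilon$ in Theorem \ref{th:shuffle} is optimal as well.

\section{Conclusion}\label{sec:conc}

The stationarity theorem for RRI has a quantitative form that needs no damping and no control of the column norms: the squared gaps add up to at most $4r^2$ times the initial squared error. For every cyclic order and every $r\ge2$, the resulting bound of order $r^2\epsilon^{-2}$ on the number of sweeps is attained. For $r=1$ the exact order is $\epsilon^{-4/3}$.

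Our tolerance is relative to the initial error. In the slow instances for $r\ge2$, one dimension grows with $1/\epsilon$ and $\|A\|$ is much larger than that error. When $\|R^0\|\le\|A\|$, the upper bounds also hold for the tolerance $\epsilon\|A\|$, but we have not shown that they are sharp for it when $r\ge2$. We also leave open whether the factor $r$ for the shuffled order is necessary.

\end{document}
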